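# The Best Possible Nonconvex Complexity of Formulas That Reduce to Linear Conjugate Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many formulas for the nonlinear conjugate gradient parameter are known to converge globally. We determine the best worst-case speed that such a formula can have. Let the gradient be $L$-Lipschitz, let the initial optimality gap be at most $\Delta$, and let the level set have radius at most $D\le\infty$. Put $R=L\Delta/\varepsilon^2$ and $Q=LD/\varepsilon$, with $R\le Q^2$ and $R$ large. Consider all formulas that use only the last step and reduce to linear conjugate gradients on strictly convex quadratics. In the worst case over dimensions, functions and strong Wolfe-Powell steps, the best of them needs order $R\min\{R,Q\}$ iterations to reach $\|g_k\|<\varepsilon$. This is $\varepsilon^{-3}$ for fixed finite $D$ and $\varepsilon^{-4}$ for $D=\infty$, against $\varepsilon^{-2}$ for steepest descent. For line search parameter $\sigma<1/4$, the Wei-Yao-Liu formula attains the first order, and a clipped hybrid with the Dai-Liao formula attains both. The $\varepsilon^{-4}$ lower bound also holds with unlimited memory of the iterates. If a nonnegative formula has to reproduce linear conjugate gradients only up to condition number $\kappa$, the best order for $D=\infty$ is $R\min\{R,\sqrt\kappa\}$.

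## 1. Introduction

Nonlinear conjugate gradient (CG) methods store only a few vectors, which makes them a standard tool for large problems. They descend from the linear method of Hestenes and Stiefel [1]. For the problem $\min_{x\in\mathbb R^n}f(x)$ they take the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\tag{1}$$
where $g_k=\nabla f(x_k)$. We write $f_k=f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The step $\alpha_k>0$ satisfies the strong Wolfe-Powell conditions
$$f_{k+1}\le f_k+\delta g_k^Ts_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|.\tag{2}$$
The formulas of Fletcher and Reeves [2] and of Polak and Ribière [3] are
$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{PR}=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}.$$

Zoutendijk [4] and Al-Baali [5] proved that the FR method converges globally, meaning $\liminf\|g_k\|=0$. Powell showed that it can jam [6] and that the PR method can fail to converge [7]. Gilbert and Nocedal [8] obtained convergence for nonnegative formulas with their Property (∗). Later formulas include those of Dai and Liao (DL) [9], of Wei, Yao and Liu (WYL) [10, 11], and the hybrid of Yao and Qin [12]. All of them seek a guarantee for general functions while remaining equal to linear CG on quadratics.

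These theorems give no iteration counts. Steepest descent reaches $\|g_k\|<\varepsilon$ in $O(\varepsilon^{-2})$ iterations, which is optimal for Lipschitz gradients [13]. Counts of this kind have been proved for CG methods with restarts [14, 15]. For unrestarted FR and PR, Das Gupta et al. [16] give bounds on strongly convex functions. Diao [17] constructs nonconvergent Hestenes-Stiefel and BFGS runs on functions that are bounded below. Each of these works treats particular methods.

We ask instead for the best count that any formula can have. The answer is summarized below, with $R=L\Delta/\varepsilon^2$ large and $R\le Q^2$, where $Q=LD/\varepsilon$. "Conjugate" means equal to linear CG on quadratics (Definition 2). The upper bounds assume $\sigma<1/4$.

| Class | Level set | Best worst-case order | Attained by |
|---|---|---|---|
| Conjugate formulas | radius at most $D$ | $R\min\{R,Q\}$ | Algorithm 1; also WYL if $Q\le R$ |
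| Conjugate methods with any memory | unrestricted | $R^2$ | Algorithm 1 |
| Nonnegative formulas, conjugate up to condition number $\kappa$ | unrestricted | $R\min\{R,\sqrt\kappa\}$ | Algorithm 1 |

The first row assumes no continuity, sign or invariance property of the formula. The third row describes a trade-off. On quadratics of condition number $\kappa$, linear CG improves the worst-case count of steepest descent by a factor of order $\sqrt\kappa$. As $\varepsilon\to0$, a nonnegative formula that reproduces it there loses a factor of the same order on general functions.

The lower bounds are worst cases over all steps allowed by (2), so they need not apply to every particular line search routine. Their dimension grows as $\varepsilon$ decreases, except that the $R^2$ bound for formulas holds already in $\mathbb R^3$. Rules that use a known $L$ to depart from linear CG, or that use evaluations away from the iterates, are outside these classes.

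Section 2 gives the algorithm, Section 3 the upper bounds and Section 4 the lower bounds.

## 2. Motivations and the New Formula

Let $\theta_k$ be the angle between $g_{k-1}$ and $g_k$. The WYL formula and the hybrid of [12] are
$$\beta_k^{WYL}=(1-\cos\theta_k)\beta_k^{FR},\qquad \beta_k^{WYLDL}=\beta_k^{WYL}-t\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\quad t\ge0.$$

The factor $1-\cos\theta_k$ suggests both halves of this paper. It is small when the gradient hardly turns, so short steps erase the old direction. This leads to the upper bounds. It equals one when consecutive gradients are orthogonal, and after such an exact step every conjugate formula must behave in the same way. This leads to the lower bounds.

The factor can also exceed one, which is harmful on large level sets (Proposition 12). We therefore use
$$\beta_k^*=\max\bigl\{0,\ \min\{\beta_k^{WYLDL},\beta_k^{WYL},\beta_k^{FR}\}\bigr\}.\tag{3}$$
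Capping by $\beta_k^{FR}$ goes back to [18]. Zhang's factor $1-|\cos\theta_k|$ [19] has the same effect, and Theorem 6 covers it too.

**Algorithm 1.** Choose $x_1$, $\varepsilon>0$, $t\ge0$, $1\le\kappa\le\infty$ and $0<\delta<\sigma<1/4$. Set $k=1$.

1. If $\|g_k\|<\varepsilon$, stop.
2. Compute $d_k$ from (1) and (3). If $\kappa<\infty$ and $\|g_k\|\|d_k\|>\sqrt\kappa\,|g_k^Td_k|$, use $\beta_k=0$ instead.
3. Take a step satisfying (2), increase $k$ by one and go to step 1.

The algorithm will be compared with the following classes.

**Definition 2.** A *method* on $\mathbb R^n$ sets $d_1=-g_1$ and computes $d_k$ as any function of $(x_i,f_i,g_i)_{i\le k}$. A *formula* is a method of the form (1) with
$$\beta_k=B(x_{k-1},f_{k-1},g_{k-1},d_{k-1},x_k,f_k,g_k),$$
where $B$ is any real function that does not depend on $k$.

A method is *$\kappa$-conjugate* if, with exact line minimization and from any starting point, its directions are positive multiples of those of linear CG on every strictly convex quadratic of condition number at most $\kappa$. It is *conjugate* if this holds with $\kappa=\infty$.

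The FR, PR, Hestenes-Stiefel, DL, WYL and WYLDL formulas are conjugate. So are their positive parts, maxima, minima and convex combinations. BFGS started from the identity matrix is a conjugate method.

Algorithm 1 is a $\kappa$-conjugate formula. In linear CG we have $g_k^Tg_{k-1}=g_k^Td_{k-1}=0$, so $\beta_k^*=\beta_k^{FR}$. If $A$ is the Hessian, conjugacy gives $d_k^TAd_k\le g_k^TAg_k$, and hence $\|d_k\|^2\le\kappa\|g_k\|^2$. Since $g_k^Td_k=-\|g_k\|^2$, the test in step 2 is never activated.

## 3. Complexity Analysis

**Assumption 3.** (i) The gradient of $f$ is $L$-Lipschitz on $\mathbb R^n$, and $f(x_1)-\inf f\le\Delta$.

(ii) The level set $\{x:f(x)\le f(x_1)\}$ lies within distance $D$ of $x_1$. The value $D=\infty$ is allowed.

A *run of length $N$* consists of $N$ steps satisfying (2), with $\|g_k\|\ge\varepsilon$ for $k\le N$. We put
$$R=L\Delta/\varepsilon^2,\qquad Q=LD/\varepsilon.$$
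If $D<\infty$, then $f(x_1)-\min f\le LD^2/2$. Thus nothing is lost by supposing $R\le Q^2$.

For $a,b>0$, replacing $f(x)$ by $af(bx)$ and $\varepsilon$ by $ab\varepsilon$ preserves $R$, $Q$, (2), $\beta^{FR}$ and $\beta^{WYL}$. It also turns a $\kappa$-conjugate method or formula into another one. We may therefore give $L$ and $\varepsilon$ any convenient values.

We use the notation
$$q_k=\frac{g_k}{\|g_k\|^2},\quad p_k=\frac{d_k}{\|g_k\|^2},\quad P_k=\|p_k\|,\quad u_k=\frac{p_k}{P_k},\quad \ell_k=\|s_k\|,\quad h_k=\frac{\beta_k}{\beta_k^{FR}}.$$
Then (1) becomes
$$p_k=h_kp_{k-1}-q_k.\tag{4}$$
Throughout this section we assume
$$0<\delta<\sigma<1/4,\qquad 0\le\beta_k\le\beta_k^{WYL}.\tag{5}$$

The first lemma is the descent estimate of [11], proved in the manner of [5].

**Lemma 4.** *Under (2) and (5), the numbers $r_k=-g_k^Tp_k$ satisfy $c\le r_k\le2$, where $c=(1-4\sigma)/(1-2\sigma)$.*

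*Proof.* We have $r_1=1$. From (2), (4) and $0\le h_k\le2$ we get
$$|r_k-1|=h_k|g_k^Tp_{k-1}|\le2\sigma r_{k-1}.$$
Induction gives $|r_k-1|\le2\sigma/(1-2\sigma)$. ∎

This induction needs the upper bound on $r_{k-1}$, which an unclipped DL term does not provide. We therefore do not use [12, Lemma 3], and we claim no upper bound for the unclipped hybrid with inexact steps.

Zoutendijk's inequality bounds $\sum P_k^{-2}$. The WYL factor allows us to bound the sum of the first powers as well.

**Lemma 5.** *Suppose that Assumption 3(i) and (5) hold, with $L=\varepsilon=1$. Put $E=R/(\delta c^2(1-\sigma))$. In every run of length $N$,*
$$\sum_{k=1}^N\frac1{P_k^2}\le E,\qquad S:=\sum_{k=1}^N\frac1{P_k}\le20E+4.\tag{6}$$

*Proof.* Since $g_k^Tu_k=-r_k/P_k$, conditions (2) give
$$f_k-f_{k+1}\ge\delta c\,\frac{\ell_k}{P_k},\qquad \ell_k\ge y_k^Tu_k\ge\frac{(1-\sigma)c}{P_k}.$$
Hence $\sum\ell_k/P_k\le E$ and $\sum P_k^{-2}\le E$.

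Let $k<N$. Both $g_k$ and $g_{k+1}$ have norm at least one, so
$$\ell_k^2\ge\|y_k\|^2\ge2\|g_k\|\|g_{k+1}\|(1-\cos\theta_{k+1})\ge2h_{k+1}.$$
With (4) this yields
$$P_{k+1}\le\min\{2,\ell_k^2/2\}P_k+1.\tag{7}$$

Call $k$ *long* if $\ell_k\ge1$, *steep* if $P_k<4$, and *contracting* if it is neither. For a contracting index, $P_{k+1}\le P_k/2+1\le\frac34P_k$. In each of the three cases,
$$\frac1{P_k}\le\frac{\ell_k}{P_k}+\frac4{P_k^2}+\frac3{4P_{k+1}}.$$
Also $1/P_N\le1+4/P_N^2$. Summing gives $S\le5E+\frac34S+1$. ∎

**Theorem 6.** *Suppose that Assumption 3 and (5) hold. There is a constant $C$, depending only on $\delta$ and $\sigma$, such that the length $N$ of every run satisfies the following bounds.*

*(i) $N\le C(1+R)(1+Q)$.*

*(ii) If $\beta_k\le\beta_k^{FR}$ for all $k$, then $N\le C(1+R)^2$.*

*(iii) If $\|g_k\|\|d_k\|\le\sqrt\kappa\,|g_k^Td_k|$ for all $k$, then $N\le C(1+R)\sqrt\kappa$.*

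*In particular, (i) holds for the WYL method, and all three bounds hold for Algorithm 1.*

*Proof.* Take $L=\varepsilon=1$ and $x_1=0$.

(i) By (4), $u_k=\tau u_{k-1}-q_k/P_k$ for some $\tau\ge0$. Taking norms gives $|\tau-1|\le1/P_k$. Hence $\|u_k-u_{k-1}\|\le2/P_k$, as in [8]. Summation by parts yields
$$\sum_{k=1}^N\ell_k=u_N^Tx_{N+1}-\sum_{k=2}^N(u_k-u_{k-1})^Tx_k\le Q(1+2S).$$
Therefore the number $m$ of long or steep indices is at most $Q(1+2S)+16E$.

By (7), the quantity $1+P_k$ at most doubles at any index. At a contracting index it is multiplied by at most $4/5$. It starts at a value of at most $2$ and never falls below $1$. Since $(5/4)^4>2$, there are at most $4(m+1)$ contracting indices. Thus $N\le5(m+1)$, and (6) gives the claim.

(ii) From $\|p_k+q_k\|=h_kP_{k-1}$ and $h_k\le1$ we obtain
$$P_k^2=h_k^2P_{k-1}^2+\frac{2r_k-1}{\|g_k\|^2}\le P_{k-1}^2+3.$$
Hence $P_k\le\sqrt{3N}$ for $k\le N$, and so $N\le3S^2$.

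(iii) The hypothesis gives $P_k\le\sqrt\kappa\,r_k/\|g_k\|\le2\sqrt\kappa$. Hence $N\le2\sqrt\kappa\,S$. ∎

## 4. Lower Bounds

As in [7, 20], we prescribe the iterates, values and gradients first and interpolate them afterwards. Answering a method with unused orthogonal directions is the device of [21]. All constants in this section are absolute.

Call a step *exact* if it satisfies the two relations that hold for line minimization on a quadratic:
$$g_{k+1}^Td_k=0,\qquad f_{k+1}=f_k+\tfrac12g_k^Ts_k.$$
Along a descent direction, such a step satisfies (2) for all $\delta\le1/2$ and all $\sigma>0$. Call an exact step *orthogonal* if also $g_{k+1}^Tg_k=0$.

As long as a formula makes only exact steps,
$$g_k^Tp_k=-1,\qquad P_k\ge\frac1{\|g_k\|},\qquad f_k-f_{k+1}=\frac{\ell_k}{2P_k}.\tag{8}$$
An exact step is therefore specified by its length and by a new gradient orthogonal to $p_k$.

We first show that orthogonal steps leave a conjugate formula no choice. Part (i) is a form of the classical inverse construction for linear CG [1].

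**Lemma 7.** *(i) Let $g_1,\dots,g_m\in\mathbb R^n$ be nonzero and mutually orthogonal, and let $w_1,\dots,w_m>0$. Put $g_{m+1}=0$ and, for arbitrary $x_1$ and $f_1$,*
$$p_j=-\sum_{i\le j}q_i,\qquad x_{j+1}=x_j+w_jp_j,\qquad f_{j+1}=f_j-w_j/2.$$
*These are the data of linear CG on a strictly convex quadratic whose condition number is at most $(\sum w_jP_j^2)(\sum\|y_j\|^2/w_j)$.*

*(ii) Suppose that a $\kappa$-conjugate formula has made only exact steps, that step $k$ is orthogonal, and that $g_{k+1}\ne0$. If $\|g_k\|P_k$ and $\|g_{k+1}\|\|p_k-q_{k+1}\|$ are at most $\sqrt\kappa/5$, which is automatic for $\kappa=\infty$, then*
$$p_{k+1}=p_k-q_{k+1},\qquad P_{k+1}^2=P_k^2+\|g_{k+1}\|^{-2}.\tag{9}$$

*Proof.* (i) The product $p_i^Tg_j$ is $-1$ for $j\le i$ and $0$ otherwise. Hence $p_i^Ty_j$ is $1$ for $i=j$ and $0$ otherwise. On the span of the gradients, the operator $A=\sum y_jy_j^T/w_j$ is therefore positive definite, with inverse $\sum w_jp_jp_j^T$. The product of the two traces bounds its condition number. Extend $A$ to the orthogonal complement using one of its eigenvalues.

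Since $As_j=y_j$, the quadratic with Hessian $A$ and data $f_1,g_1$ at $x_1$ has gradient $g_j$ at $x_j$. The trapezoidal rule gives the values $f_j$. The steps are exact, and $d_j=\|g_j\|^2p_j$ satisfies the FR recursion.

(ii) By (8), the vector $p=p_k+q_k$ is orthogonal to $g_k$. It is also orthogonal to $g_{k+1}$. Apply (i) to the gradients $-p/\|p\|^2,\ g_k,\ g_{k+1}$, omitting the first if $p=0$. In this auxiliary run take $w_j=\lambda\|y_j\|/P_j$. Choose $\lambda$, the initial point and the initial value so that the given step is reproduced.

Let $T_j=\|g_j\|P_j$ in the auxiliary run, and put $T_{m+1}=0$. The $P_j$ increase, so $\|y_j\|P_j\le T_j+T_{j+1}$. Also $T_1=1\le T_j$ for $j\le m$, and $m\le3$. The condition number is thus at most
$$\Bigl(\sum_j\|y_j\|P_j\Bigr)^2\le\bigl(5\max_jT_j\bigr)^2\le\kappa.$$
The function $B$ receives the same arguments in both runs, so it returns $\beta_{k+1}^{FR}$. ∎

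Let values $f_x$ and gradients $g_x$ be given on a set $X$. Call them *$K$-compatible* if, for all $x,y\in X$,
$$\|g_x-g_y\|\le K\|x-y\|,\qquad \bigl|f_x-f_y-\tfrac12(g_x+g_y)^T(x-y)\bigr|\le K\|x-y\|^2.\tag{10}$$
The next lemma uses the extension formula of [22].

**Lemma 8.** *Let the data on $X$ be $K$-compatible, with $K\ge1$ and $x_1\in X$. Suppose that $\|x-x_1\|\le D_0$, $\|g_x\|\le\gamma$ and $f_1-\Delta_0\le f_x\le f_1$ on $X$. Then the data are interpolated by a function satisfying Assumption 3 with*
$$L=5K,\qquad \Delta=\Delta_0+\gamma^2/2,\qquad D=D_0+\gamma+\sqrt{2\Delta}.$$

*Proof.* Put $U_x^\pm(z)=f_x+g_x^T(z-x)\pm\frac L2\|z-x\|^2$. By (10),
$$\min_z(U_x^+-U_y^-)=f_x-f_y-\tfrac12(g_x+g_y)^T(x-y)+\frac L4\|x-y\|^2-\frac{\|g_x-g_y\|^2}{4L}\ge0.$$

Let $G$ be the closed convex envelope of $\inf_xU_x^+(z)+\frac L2\|z\|^2$. Its conjugate is a supremum of $1/(2L)$-strongly convex functions, so $\nabla G$ is $2L$-Lipschitz. Since $G$ is convex, $f=G-\frac L2\|\cdot\|^2$ has an $L$-Lipschitz gradient.

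Any function $V\le\inf_xU_x^+$ for which $V+\frac L2\|\cdot\|^2$ is convex satisfies $V\le f$. Taking $V=U_x^-$ gives $U_x^-\le f\le U_x^+$, so $f$ interpolates the data. Completing the square in $U_x^+$ shows that we may also take
$$V(z)=f_1-\Delta+\tfrac L2\max\{0,\|z-x_1\|-D_0-\gamma\}^2.$$
This gives the stated $\Delta$ and $D$. ∎

In every application $K$ is an absolute constant and $\varepsilon=1$. The example then has
$$R=O(\Delta_0+\gamma^2),\qquad Q=O\bigl(D_0+\gamma+\sqrt{\Delta_0}\bigr),\tag{11}$$
and the rescaling of Section 3 transfers it to any $L$ and $\varepsilon$.

**Lemma 9.** *Consider consecutive exact steps of length one, with gradient norms at most $4$, whose directions have pairwise nonnegative inner products. Interpolate the gradient linearly along each step, and define the values by integration. The data on the resulting path are $24$-compatible.*

*Proof.* Let $x$ and $y$ be at distance $a$ along the path. Then $x-y=\pm\sum a_iu_i$, with at most $a+2$ nonnegative coefficients whose sum is $a$. Hence
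$$\|x-y\|^2\ge\sum a_i^2\ge\frac{a^2}{a+2}\ge\tfrac13\min\{a,a^2\}.$$
Any two gradients on this part of the path differ by at most $8\min\{a,1\}$. Integration bounds the second expression in (10) by $8a\min\{a,1\}$. Both inequalities follow. ∎

On such a path, the slope along step $k$ rises linearly from $g_k^Tu_k<0$ to zero. Each step therefore ends at the first stationary point of its search ray.

**Theorem 10.** *There are $c_0,R_0>0$ with the following property. Let $R\ge R_0$, $D=\infty$ and $N=\lfloor c_0R^2\rfloor$.*

*(i) For each $n>N$ there is one function satisfying Assumption 3 on which every conjugate method has a run of length $N$.*

*(ii) For each $n\ge3$ there is one such function on which every conjugate formula has a run of length $N$.*

*In both cases every step ends at the first stationary point of its ray.*

*Proof.* We use exact steps of length one. By Lemmas 8 and 9 and (11), it suffices to produce gradient norms in $[1,4]$, directions with pairwise nonnegative inner products, and a total decrease $\Delta_0=O(\sqrt N)$.

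(i) Let $g_k=e_k$, the $k$th coordinate vector, and let $p_k=-(e_1+\dots+e_k)$. By Lemma 7(i), the whole history is that of linear CG on a quadratic. Hence every conjugate method follows these directions. Their inner products are positive, and
$$\Delta_0=\sum_{k\le N}\frac1{2\sqrt k}\le\sqrt N.$$

(ii) Work in a three-dimensional subspace. Take a unit vector $e$ and let $g_1=-e$. Choose $g_{k+1}$ of norm $4$, orthogonal to $g_k$ and $p_k$, with $g_{k+1}^Te\le0$. By (9), $P_k^2=1+(k-1)/16$, so $\Delta_0\le4\sqrt N$.

Let $\omega_k$ be the angle between $u_k$ and $e$, and put $z_k=P_k-e^Tp_k$. The numbers $e^Tp_k$ do not decrease, so $\omega_k<\pi/2$ and $\sin^2\omega_k\ge z_k/P_k$. The vectors $u_k$, $g_{k+1}/4$ and $g_{k+2}/4$ form an orthonormal basis of the subspace. Consequently $e^Tp_{k+2}\ge e^Tp_k+\frac14\sin\omega_k$, and
$$z_{k+1}\le z_k+\frac1{32},\qquad z_{k+2}\le z_k+\frac1{16P_k}-\frac14\sin\omega_k.$$

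Thus $z_{k+2}\le z_k$ whenever $z_k\ge1/16$. Since $z_1=0$, we have $z_k\le1/8$ for odd $k$ and $z_k\le5/32$ for all $k$. It follows that $\cos\omega_k\ge27/32$, so every $\omega_k$ is less than $\pi/4$. The directions therefore have positive inner products. ∎

A safeguard such as the test in Algorithm 1 gives up conjugacy on badly conditioned quadratics. The next theorem shows how much can be gained in this way.

**Theorem 11.** *There are $c_0,R_0>0$ with the following property. Let $R\ge R_0$, $D=\infty$, $\kappa\ge1$ and $n>N=\lfloor c_0R\min\{R,\sqrt\kappa\}\rfloor$. Every $\kappa$-conjugate formula that is nonnegative after orthogonal steps has a run of length $N$ on some function satisfying Assumption 3.*

*Proof.* Take exact steps of length one with $g_k=e_k$. By induction, $-p_k$ is a nonnegative combination of $e_1,\dots,e_k$. Thus every step is orthogonal, and Lemma 9 applies.

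Cut $\{1,\dots,N\}$ into blocks after each index with $P_k^2+1>\kappa/25$. Inside a block, $P_k^2$ increases by one at each step, by Lemma 7(ii). Suppose that a block has $m$ indices and last value $P_*$. Then $P_*^2\ge m$, and the $i$th value in the block has square $P_*^2-m+i\ge iP_*^2/m$. By (8), the decrease over the block is at most
$$\frac{\sqrt m}{2P_*}\sum_{i=1}^m\frac1{\sqrt i}\le\frac m{P_*}.$$

For the last block this is at most $\sqrt N$. For every other block, $P_*^2>\kappa/50$. Hence $\Delta_0\le\sqrt N+8N/\sqrt\kappa$, and (11) completes the proof. ∎

The same tools show that the cap in Theorem 6(ii) cannot be omitted.

**Proposition 12.** *If $R$ exceeds an absolute constant and $D=\infty$, the WYL and WYLDL formulas have arbitrarily long runs on functions on $\mathbb R^3$ that satisfy Assumption 3.*

*Proof.* Take exact steps of length one, with $\|g_1\|=1$ and $\|g_k\|=4$ for $k\ge2$. For $k\ge2$ choose $g_{k+1}\perp p_k$ with $\cos\theta_{k+1}=-1/2$. This is possible because the cosine between $g_k$ and $u_k$ has modulus $1/(4P_k)\le1/4$.

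Both formulas give $h_{k+1}=3/2$, so $P_k\ge(3/2)^{k-2}$ for $k\ge2$. Hence $\Delta_0\le2$. The direction turns in total by at most $\sum_{k\ge2}\arcsin(1/(4P_k))<\pi/2$. Lemmas 8 and 9 now apply. ∎

On a bounded level set the iterates have to turn. Orthogonal steps can steer them as long as $P_k$ is not too large. Call a unit vector *fresh* if it is orthogonal to all vectors chosen so far, including all iterates and directions.

**Lemma 13.** *Let $W\ge10^4$ be an integer. Suppose that a conjugate formula has made only exact steps, that $\|g_k\|=1$ and that $P_k\le5W$. Let $v\perp p_k$ be a unit vector. If enough fresh vectors are available, the run can be continued by between $W$ and $1201W$ orthogonal steps, of length one and with unit gradients, so that the following hold.*

*(i) Every direction is a nonnegative combination of $p_k$, $v$ and the negatives of the fresh vectors used.*

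*(ii) The final unit direction $u$ satisfies $\|u-v\|\le0.02$.*

*Proof.* First take $W$ steps with fresh gradients. By (9), the current vector $p$ then has norm $P\ge100$.

Let $u=p/P$, and let $\omega$ be the angle between $u$ and $v$. While $\sin\omega>0.01$, take a pair of steps. The first has a fresh gradient $e$. The second has gradient $-(v-u\cos\omega)/\sin\omega$, which is orthogonal to $e$ and to $p-e$. By (9), the pair replaces $p$ by
$$\Bigl(1-\frac{\cot\omega}{P}\Bigr)p+\frac v{\sin\omega}-e.$$
The first coefficient is nonnegative. Hence (i) is preserved, and $\omega\le\pi/2$ throughout.

Each pair increases $v^Tp$ by $\sin\omega>0.01$. After $600W$ pairs we would have $v^Tp>6W$ but $P^2\le25W^2+1201W<36W^2$, which is impossible. So the process stops earlier, and (ii) holds when it stops. ∎

Orthogonal steps keep increasing $P_k$, so eventually other steps are needed, and the response of the formula to them is unknown. We handle this by confining the iterates to a quadratic bowl. Either the formula makes almost no progress there, or it reduces $P_k$ and steering becomes possible again.

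**Theorem 14.** *There are $c_0,R_0>0$ with the following property. Let $R_0\le R\le Q^2$, and let $n$ be sufficiently large in terms of $R$ and $Q$. Every conjugate formula on $\mathbb R^n$ has a run of length at least $c_0R\min\{R,Q\}$, consisting of exact steps, on some function satisfying Assumption 3.*

*Proof.* Let $W\ge10^4$ and $N\le W^3/2$ be integers, and let $n\ge4N+4$, so that fresh vectors are always available. Put $\Lambda=10^6W$ and $\gamma=\sqrt W$. Start at $x_1=0$ with a unit gradient, and stop the following construction after $N$ steps.

*Step 1: moves.* Suppose that the current gradient is a unit vector and that $P\le5W$. Let $w$ be a nonzero vector orthogonal to the current direction, with $\|w\|\le3\Lambda$.

A *move by $w$* consists of the turn of Lemma 13 toward $w/\|w\|$, followed by one *jump*. The jump is an orthogonal step of length $\|w\|$ whose new gradient is a multiple of a fresh vector. That gradient has norm one unless stated otherwise. The displacement of the move differs from $w$ by at most $1201W+0.06\Lambda\le0.07\Lambda$.

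*Step 2: rounds.* A *round* starts at a point $x$ with $\|x\|\le2\Lambda$, a unit gradient and $P^2\le4W^2+1$. It consists of two moves, during which $P\le5W$ by (9).

The first move is by $\Lambda e$, with $e$ fresh. Let $u$ be the unit direction at its end. The jump direction was within $0.02$ of $e\perp x$. The fresh gradient after the jump leaves $x^Tp$ unchanged and increases $P$. Hence $|x^Tu|\le0.04\Lambda$.

The second move is by $\Lambda e'-x+(x^Tu)u$, with $e'$ fresh. This vector is orthogonal to $u$ and has norm at most $3\Lambda$. The round ends within $0.18\Lambda$ of $\Lambda(e+e')$, hence at a point of norm at most $1.6\Lambda$.

If $P<2W$ during the second jump, another round starts. Otherwise we give the gradient after that jump the norm $\gamma$ and enter a bowl.

*Step 3: bowls.* While $P_k\ge W$, take the exact step
$$x_{k+1}=x_k+u_k/P_k,\qquad g_{k+1}=g_k+u_k/P_k,$$
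whatever values of $\beta$ the formula returns. By (8), these are the data of a single quadratic with identity Hessian, and $\|g_{k+1}\|^2=\|g_k\|^2-P_k^{-2}$. Since $N\le W^3/2$, we have $W/2\le\|g_k\|^2\le W$ throughout the bowl. Its iterates are within $2\gamma$ of one another, and $f$ decreases by at most $W/2$.

When $P_k<W$, leave the bowl by an orthogonal step of length $3\gamma$ with a fresh unit gradient. By (8), this step lowers $f$ by at most $3W/2$. By (9), it ends with $P^2<W^2+1$. The new point has norm at most $1.6\Lambda+5\gamma\le2\Lambda$, so a new round can start.

All iterates now satisfy $\|x_k\|\le4\Lambda$ and $1\le\|g_k\|\le\gamma$.

*Step 4: total decrease.* Divide the run into *epochs*, each ending with the exit from a bowl. The last epoch may be incomplete. During the rounds of an epoch, $P^2$ starts in $[1,W^2+1]$, increases by one per step and stays at most $25W^2$.

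By (8), the steps of length one in an epoch lower $f$ by at most $\sum_{j\le25W^2}1/(2\sqrt j)\le5W$. At the $i$th jump of the epoch, $P^2\ge iW$. The jumps therefore lower $f$ by at most
$$\sum_{i\le25W}\frac{3\Lambda}{2\sqrt{iW}}\le15\Lambda.$$
The bowl and its exit contribute at most $2W$. So each epoch lowers $f$ by $O(W)$.

An epoch reaches its bowl only when $P^2\ge4W^2$, which takes at least $2W^2$ steps. Hence there are at most $1+N/(2W^2)$ epochs, and
$$\Delta_0=O(W+N/W)=O(W^2).\tag{12}$$

*Step 5: compatibility.* The jumps divide the iterates into groups. Each group is a turn, possibly preceded by a bowl and its exit, and the last group may be cut short. Each group lies within $0.002\Lambda$ of its first point.

Consider a move and its fresh vector $e$ or $e'$. The coordinate along this vector is at least $0.93\Lambda$ at the end of the move and at most $0.002\Lambda$ at all earlier iterates. Thus points of different groups are at least $0.9\Lambda$ apart. By (12) and $\|g_k\|\le\gamma$, such pairs satisfy (10) with an absolute constant.

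Two points of one turn satisfy (10) by Lemmas 9 and 13(i). Two points of one bowl satisfy it with $K=1$.

It remains to consider a point $x$ of a bowl and a point $y$ reached after $j$ steps of the following turn. Let $z$ be the last point of the bowl. This turn aims at a fresh vector, so by Lemma 13(i) all its directions have nonnegative inner products with the exit direction and with one another. Hence $\|y-z\|^2\ge9W+j$. Since $\|x-z\|\le2\gamma\le\frac23\|y-z\|$, we obtain
$$\|x-y\|^2\ge W+j/9.$$
Also $|f_x-f_y|\le2W+j/2$, and both gradients have norm at most $\gamma\le\|x-y\|$. So (10) holds with $K=6$.

*Step 6: choice of parameters.* Lemma 8, (11) and (12) give a function with parameters $R'=O(W+N/W)$ and $Q'=O(W)$. For a small absolute constant $a>0$, take
$$W=\lfloor a\min\{R,Q\}\rfloor,\qquad N=\lfloor a^2RW/8\rfloor.$$
Because $\min\{R,Q\}\ge\sqrt R$, a large enough $R_0$ ensures $W\ge10^4$ and $R\le4W^2/a^2$. Hence $N\le W^3/2$. Finally, $R'=O(aR)$ and $Q'=O(aQ)$, so $R'\le R$ and $Q'\le Q$ when $a$ is small enough. ∎

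The steps in Theorem 14 end at stationary points of their rays, but we do not claim that these are the first such points.

**Remark 15.** Theorems 10(ii) and 14 also hold for any conjugate method that computes a descent direction from the data at $x_{k-1}$ and $x_k$ alone, by a rule independent of $k$. Memoryless BFGS is an example. One defines $p_k=d_k/|g_k^Td_k|$, and the proofs are unchanged.

Combining Theorem 6 with Theorems 10, 11 and 14 gives the main conclusion.

**Corollary 16.** *Fix $0<\delta<\sigma<1/4$, and let $R_0\le R\le Q^2$. Measure a method, defined in every dimension, by the supremum of the lengths of its runs under Assumption 3. Up to factors depending only on $\delta$ and $\sigma$, the least possible value is:*

*(i) $R\min\{R,Q\}$ among conjugate formulas;*

*(ii) $R^2$ among conjugate methods, when $D=\infty$;*

*(iii) $R\min\{R,\sqrt\kappa\}$ among nonnegative $\kappa$-conjugate formulas, when $D=\infty$.*

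*Algorithm 1 attains these orders, with $\kappa=\infty$ in (i) and (ii). The unmodified WYL formula attains (i) whenever $\varepsilon\le\Delta/D$.*

## 5. Conclusion

Under the strong Wolfe-Powell line search with $\sigma<1/4$, agreement with linear CG determines the best dimension-free complexity that a formula can have on general functions. It is of order $\varepsilon^{-3}$ on level sets of fixed radius and $\varepsilon^{-4}$ in general, and formulas of WYL type attain both. No conjugate formula can improve these guarantees by more than a constant factor.

We have not determined the best order on bounded level sets in a fixed dimension. We also do not know whether the sign condition in Theorem 11 can be removed.

## References

1. M. R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems, *J. Res. Nat. Bur. Standards* 49 (1952), 409–436.
2. R. Fletcher and C. M. Reeves, Function minimization by conjugate gradients, *Comput. J.* 7 (1964), 149–154.
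3. E. Polak and G. Ribière, Note sur la convergence de méthodes de directions conjuguées, *Rev. Française Informat. Recherche Opérationnelle* 3 (1969), 35–43.
4. G. Zoutendijk, Nonlinear programming, computational methods, in *Integer and Nonlinear Programming*, North-Holland, 1970, 37–86.
5. M. Al-Baali, Descent property and global convergence of the Fletcher-Reeves method with inexact line search, *IMA J. Numer. Anal.* 5 (1985), 121–124.
6. M. J. D. Powell, Restart procedures for the conjugate gradient method, *Math. Program.* 12 (1977), 241–254.
7. M. J. D. Powell, Nonconvex minimization calculations and the conjugate gradient method, *Lecture Notes in Math.* 1066, Springer, 1984, 122–141.
8. J. C. Gilbert and J. Nocedal, Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.* 2 (1992), 21–42.
9. Y.-H. Dai and L.-Z. Liao, New conjugacy conditions and related nonlinear conjugate gradient methods, *Appl. Math. Optim.* 43 (2001), 87–101.
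10. Z. Wei, S. Yao and L. Liu, The convergence properties of some new conjugate gradient methods, *Appl. Math. Comput.* 183 (2006), 1341–1350.
11. H. Huang, Z. Wei and S. Yao, The proof of the sufficient descent condition of the Wei-Yao-Liu conjugate gradient method under the strong Wolfe-Powell line search, *Appl. Math. Comput.* 189 (2007), 1241–1245.
12. S. Yao and B. Qin, A hybrid of DL and WYL nonlinear conjugate gradient methods, *Abstr. Appl. Anal.* (2014), Article 279891.
13. Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, Lower bounds for finding stationary points I, *Math. Program.* 184 (2020), 71–120.
14. R. Chan-Renous-Legoubin and C. W. Royer, A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, *EURO J. Comput. Optim.* 10 (2022), 100044.
15. A. Neumaier, M. Kimiaei and B. Azmi, Globally linearly convergent nonlinear conjugate gradients without Wolfe line search, *Numer. Algorithms* 97 (2024).
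16. S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.
17. R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants, arXiv:2609.09686.
18. D. Touati-Ahmed and C. Storey, Efficient hybrid conjugate gradient techniques, *J. Optim. Theory Appl.* 64 (1990), 379–397.
19. L. Zhang, An improved Wei-Yao-Liu nonlinear conjugate gradient method for optimization computation, *Appl. Math. Comput.* 215 (2009), 2269–2274.
20. C. Cartis, N. I. M. Gould and Ph. L. Toint, On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems, *SIAM J. Optim.* 20 (2010), 2833–2852.
21. A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
22. D. Azagra, E. Le Gruyer and C. Mudarra, Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.* 274 (2018), 3003–3032.
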